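# How Much Can a Corrector Gain? The Limits of One-Pass Sampling for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

UniPC samples diffusion models at any order, with a corrector that costs no extra model evaluation. Experiments show that an "oracle" corrector, which re-evaluates the model, gains more per step, and that the highest orders are harmful. In this paper, we determine how much correctors and order schedules can gain as the number of steps $M$ grows. We consider all samplers that combine model outputs linearly, with bounded weight, and never return to an earlier noise level. Their best worst-case error is $\exp(-M^{1/2+o(1)})$. The lower bound holds for every time schedule, with the exact denoiser and unlimited evaluations at each level. The free corrector attains this rate after one change: reuse the outputs from $1,4,9,\dots$ steps back instead of $1,2,3,\dots$. With the usual lags and bounded step ratios, the best error over all order schedules is $M^{-(1+o(1))\log_2M}$, with or without the oracle, and it is attained at order $(1+o(1))\log_2M$.

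## 1 Introduction

Training-free samplers for diffusion probabilistic models (DPMs) solve an ODE from high noise to low noise [2, 3, 4]. The UniPC framework of Zhao et al. [1] provides a predictor (UniP) and a corrector (UniC) of every order, and allows any choice of past model outputs.

Two experiments in [1] probe the limits of this freedom. The first treats evaluations as free and counts only steps. Re-evaluating the model at the corrected point (UniC-oracle) lowers the five-step FID on LSUN Bedroom from 13.79 to 6.06. The second varies the order at each step. On CIFAR10, the schedule `1234567` gives FID 60.99, against 6.41 for `1233321`. Together they suggest a question. *If the orders, the time schedule and the corrector can all be chosen freely, and evaluations cost nothing, how accurate can $M$ steps be?*

In this paper, we answer the question asymptotically for samplers whose coefficients have moderate size. Our main result is a barrier for every sampler that passes through the noise levels once. The trajectories are analytic, and $O(\log(1/\varepsilon))$ levels give accuracy $\varepsilon$ if they may be revisited. We prove that one pass needs $\log^{2-o(1)}(1/\varepsilon)$ levels, wherever they are placed. We then show that UniPC meets this barrier when its lags are squares. Finally, we find the rate of standard UniPC, including the leading constant in the exponent.

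| Samplers of bounded weight | Evaluations per level | Best worst-case error |
|---|---|---|
| UniPC, consecutive lags, bounded step ratios | one or unlimited | $M^{-(1+o(1))\log_2M}$ |
| All one-pass samplers | one or unlimited | $\exp(-M^{1/2+o(1)})$ |
| Samplers that revisit levels (Picard iteration) | $O(M)$ | $O(e^{-cM})$ |

## 2 Background and Related Work

### 2.1 Diffusion ODEs and UniPC

Let $x_t=\alpha_tx_0+\sigma_t\epsilon$, where $x_0\sim\mu$ and $\mu$ is supported in the unit ball of $\mathbb R^d$. We fix a finite range $[a,b]$ for $\lambda=\log(\alpha_t/\sigma_t)$ and write $s=e^\lambda$ and $w=x_t/\sigma_t$. The exact data prediction model and the diffusion ODE [3] are

$$D(w,\lambda)=\frac{\int y\,e^{s\langle w,y\rangle-s^2|y|^2/2}\,d\mu(y)}{\int e^{s\langle w,y\rangle-s^2|y|^2/2}\,d\mu(y)},\qquad w'=e^\lambda D(w,\lambda),\quad w(a)=z\sim\mathcal N(0,I).\tag{1}$$

We have $|D|\le1$. Also $D$ is $e^b$-Lipschitz in $w$, since its Jacobian is $s$ times the posterior covariance.

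Take a grid $a=\lambda_0<\dots<\lambda_M=b$ with steps $h_i=\lambda_i-\lambda_{i-1}$. At step $i$, choose a set $J_i\subset\{0,\dots,i-1\}$ that contains $i-1$. Its size $p_i$ is the order. Let $I_J$ be the polynomial that interpolates the model outputs $f_j$ at the nodes $\lambda_j$, $j\in J$. Starting from $w_0=w_0^c=z$, UniPC for data prediction computes $f_i=D(w_i,\lambda_i)$ and

$$w_i=w^c_{i-1}+\int_{\lambda_{i-1}}^{\lambda_i}e^\lambda I_{J_i}\,d\lambda,\qquad w^c_i=w^c_{i-1}+\int_{\lambda_{i-1}}^{\lambda_i}e^\lambda I_{J_i\cup\{i\}}\,d\lambda.\tag{2}$$

This is the method of [1, Appendix A] with its Vandermonde systems solved exactly. Those systems express exactness on polynomials, and the factor $B(h)$ cancels. As in the convergence proof of [1], the output is $w_M^c$. The default choice is *consecutive lags*, $J_i=\{i-p_i,\dots,i-1\}$, which gives an exponential Adams method [6].

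### 2.2 High-Order Sampling and Lower Bounds

Gatmiry, Chen and Salim [8] obtain dimension-free, polylogarithmic complexity using the Picard collocation method of [7]. Wei and Huang [9] let the order grow logarithmically, using Chebyshev nodes and Gauss–Seidel sweeps. Both methods return to earlier noise levels. Rejection sampling gives high accuracy in distribution [10, 12].

The lower bounds of [11, 12] concern the dimension and the score error. For exact scores, Jiao et al. [13] show that DDIM and a second-order solver do not exceed their nominal orders. The exponential growth of equispaced extrapolation weights is classical, and [15] discusses it for DPMs.

The closest lower bound in approximation theory is due to Platte, Trefethen and Kuijlaars [16]: stable approximation of analytic functions from equispaced samples converges at best root-exponentially. Other node distributions are treated in [17]. Our square lags are a one-sided version of mock-Chebyshev subsampling [18]. Longer histories have also been used to stabilize multistep methods [19, 20].

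## 3 The Limits of One-Pass Sampling

In this section, we define the class of samplers and state our three results. Proofs are in Appendix A. Positive constants $C,c$ may depend on $a,b$, and on $\delta,\omega$ where these occur. They never depend on $M$, the sampler or the data.

**Definition 3.1.** A *one-pass sampler with $M$ steps* computes states

$$v_i=\gamma_iz+\sum_{j<i}\beta_{ij}D(v_j,\zeta_j),\qquad i=0,\dots,N,\tag{3}$$

and returns $v_N$. The real coefficients are fixed in advance. The levels $a\le\zeta_0\le\dots\le\zeta_{N-1}\le b$ take at most $M+1$ distinct values, and $N$ is arbitrary. The *weight* and the *error* of the sampler are

$$\kappa=\max_i\max\Big\{3,\ |\gamma_i|,\ \sum_j|\beta_{ij}|\Big\},\qquad \mathrm{Err}=\sup_{d,\mu}\ \operatorname*{median}_{z}|v_N-w(b)|.$$

The noise prediction is $w-sD$, so (3) covers both parametrizations. It includes DDIM, DEIS, DPM-Solver++, UniPC, and learned non-stationary solvers [5] on monotone grids. It also includes UniC-oracle with any number of repeated corrections. The weight bounds how much each combination in (3) amplifies errors in its inputs.

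### 3.1 A Barrier for Every Corrector

**Theorem 3.2 (The One-Pass Barrier).** For every $\delta>0$ there are $d$ and $M_0$ with the following property. Given any one-pass sampler with $M\ge M_0$ steps and weight $\kappa$, some distribution with at most $2d-1$ atoms in the unit ball of $\mathbb R^d$ satisfies

$$\operatorname*{median}_z|v_N-w(b)|\ \ge\ \exp\big(-M^{1/2+\delta}\log^2\kappa\big).$$

In particular, $\mathrm{Err}\ge\exp(-M^{1/2+o(1)})$ whenever $\kappa\le\exp(M^{o(1)})$.

The proof views an accurate sampler as a cubature rule on the simplex $t_1\le\dots\le t_m$, with all coordinates taken from its grid. Polynomials resolve the boundary of a domain more finely than its interior. Here the boundary includes all tuples with two equal times, so it runs along the whole time interval.

A grid could try to cover this boundary with many small clusters. To exclude this, fix $\delta\in(0,1/2]$ and put $\varepsilon=M^{-1/2-\delta}$. Let $X,G\subset[0,1]$ be finite, with $0\in X$. A *copy of $X$ in $G$ starting at $g$* is a nondecreasing map $\pi:X\to G$ such that $\pi(0)=g$ and

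$$\Big|\sqrt{\pi(x')-\pi(x)}-\sqrt{x'-x}\Big|<\varepsilon\qquad\text{for all }x<x'\text{ in }X.\tag{4}$$

**Lemma 3.3 (Every Grid Misses a Pattern).** There is $m=m(\delta)$ such that the following holds for large $M$. If $0\in G$ and $|G|\le M+2$, then some set $X=\{0=x_0<\dots<x_m\}\subset[0,1]$ has no copy in $G$ starting at $0$.

A polynomial concentrated near the missing pattern defeats the cubature rule. We then convert this failure into a sampling error for an actual data distribution.

### 3.2 UniPC with Square Lags

We now use the predictor nodes

$$\lambda_{i-1}-k^2h_i,\qquad k=0,\dots,p_i-1.\tag{5}$$

In the notation of [1], the negative $r_m$ become $-1,-4,-9,\dots$. Recall that the Lebesgue function is the sum of the absolute values of the Lagrange basis polynomials.

**Lemma 3.4 (Stability at Every Order).** For the nodes (5) and every $p_i$, the Lebesgue function on $[\lambda_{i-1},\lambda_i]$ is at most $\cosh\pi$ for the predictor, and at most $1+\cosh\pi<13$ for the corrector.

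No accurate starting values are assumed, so a warm-up is needed. Let $p=\lfloor c_1\sqrt M\rfloor$ for a small constant $c_1$. We run phases $l=p-1,\dots,1,0$, where phase $l$ has step $2^{-l}h$ and order $q_l=\lceil p/(l+1)\rceil$. Each phase $l\ge1$ has $2q_{l-1}^2$ steps, and phase $0$ has the remaining steps. We choose $h$ to make the total length $b-a$.

**Theorem 3.5 (The Free Corrector Meets the Barrier).** For large $M$, all nodes (5) of this schedule are grid points. The resulting UniPC sampler uses $M+1$ evaluations, has weight at most $C$, and satisfies $\mathrm{Err}\le Ce^{-c\sqrt M}$.

Thus, whatever worst-case accuracy a one-pass sampler of weight $\exp(M^{o(1)})$ achieves in $M$ steps, the free corrector achieves it in $M^{1+o(1)}$ steps.

### 3.3 UniPC with Consecutive Lags

A *standard UniC sampler* is a one-pass sampler with all $\gamma_i=1$ whose states include $w_0^c=z,\dots,w_M^c=v_N$. These states obey the corrector formula in (2) with consecutive lags and arbitrary orders $1\le p_i\le i$. The value interpolated at $\lambda_j$ may be any model output computed at that level. This includes both UniPC and UniC-oracle.

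**Theorem 3.6 (The Best Order Schedule).** Let $M\to\infty$.

(i) Fix $\omega>1$. Standard UniC samplers with weight $M^{o(1)}$ and $\omega^{-1}\le h_{i+1}/h_i\le\omega$ satisfy
$$\mathrm{Err}\ge M^{-(1+o(1))\log_2M}.$$
Two-point distributions on the line suffice for this bound.

(ii) UniPC with consecutive lags satisfies
$$\mathrm{Err}\le M^{-(1-o(1))\log_2M}$$
for a schedule with bounded weight, step ratios tending to $1$, and orders $p_i=\min\{i,p\}$, where $p=\lfloor\log_2M-7\log_2\log_2M\rfloor$.

### 3.4 Comparison with Existing Results

The obstruction in [16] disappears on Chebyshev nodes, whereas Theorem 3.2 holds on every grid. It also concerns only the final sample, so inaccurate intermediate states and cancellation between steps are allowed. Unlike [13], it covers a whole class of solvers at all orders. Unlike [11, 12], it uses exact scores in a fixed dimension.

Picard iteration already gives root-exponential convergence in the number of evaluations. Theorem 3.5 obtains it in a single pass, with one evaluation per level. Theorem 3.6 extends the fixed-order theory of [1] to growing orders, with a matching lower bound and no assumption on starting values.

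## 4 Analysis

**Returning to earlier levels.** The barrier fails without the one-pass condition, by the collocation argument of [7, 8]. Split $[a,b]$ into a fixed number of intervals of length $\ell$, with $e^{2b}\ell\le1/2$ and $C_0\ell\le1/2$, where $C_0$ is from Lemma A.1. Place $n\asymp M$ Gauss–Legendre nodes in each. By Cauchy–Schwarz and the exactness of Gauss quadrature, the interpolant $I$ of data $g_j$ satisfies $\int|I|\le\ell\max|g_j|$. Picard iteration therefore has bounded weight and contracts by $1/2$. After $n$ sweeps per interval, its error is at most $C2^{-n}$.

**Runge–Kutta methods.** Consider an explicit or diagonally implicit method of order $p$ whose abscissae are nondecreasing in $[0,1]$ and take $M$ distinct values. Suppose its weight vector and matrix rows have $\ell_1$ norm at most $\kappa$, where $\kappa\ge3$. By the order conditions, $\sum b_{i_m}a_{i_mi_{m-1}}\cdots a_{i_2i_1}P(c_{i_1},\dots,c_{i_m})$ equals the integral of $P$ over the simplex whenever $\deg P\le p-m$. The polynomial of Lemma A.3, with $n$ as in (7), violates this equality. Hence $p\le M^{1/2+o(1)}\log\kappa$. For polynomially bounded coefficients, such a method needs $p^{2-o(1)}$ distinct abscissae.

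**Reported order schedules.** Park et al. [14] find that the best UniPC order is 3 at 10 evaluations and 4 at 20–40 evaluations, with deterioration at higher orders. This slow growth is consistent with Theorem 3.6, although an asymptotic result does not imply it.

**Limitations.** Our constants depend on $[a,b]$ and may be large. We ran no experiments and claim no improvement at ten steps. We measure distance to the ODE solution, as in the convergence analysis of [1], and not distance between distributions. Adaptive steps, thresholding and injected noise lie outside (3). Theorem 3.6(i) concerns data prediction and the corrected output, whereas implementations usually omit the last correction. Both upper bounds also hold for the uncorrected output.

## 5 Conclusions

We have determined the best rates for one-pass samplers of bounded weight and for standard UniPC. An oracle corrector changes neither rate. The choice of past outputs does: square lags move UniPC from a quasi-polynomial rate to the one-pass barrier. It remains open whether the $o(1)$ in the barrier can be removed, and whether a similar barrier holds for errors in distribution.

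## Appendix A: Proofs

### A.1 Preliminaries

**Polynomial inequalities.** Let $P$ have degree at most $n$. If $|P|\le1$ on $[-1,1]$, then $|P'|\le n^2$ there (Markov), and $|P|\le3^n$ on the complex unit disc (Bernstein) [22]. For real $P$ in $k$ variables, a convex body $V$ and a set $E\subset V$ of positive measure, the Brudnyi–Ganzburg inequality [21] gives

$$\sup_V|P|\le(4k|V|/|E|)^n\sup_E|P|.$$

**Regularity of trajectories.** Related derivative bounds appear in [8, 12]. We prove the version that we need.

**Lemma A.1.** There is $C_0$, independent of $d$ and $\mu$, such that with probability at least $3/4$ the function $f(\lambda)=D(w(\lambda),\lambda)$ satisfies $|f^{(n)}|\le n!\,C_0^n$ on $[a,b]$ for all $n\ge1$. On this event, interpolation of $f$ at $n$ nodes within distance $W$ of $\lambda$ has error at most $(C_0W)^n$ at $\lambda$.

*Proof.* Put $S=e^{b+1}$ and $\Gamma(z)=\int e^{S|\langle z,y\rangle|}d\mu(y)$. Since $\mathbb E\Gamma\le2e^{S^2/2}$, we have $\Gamma(z)\le8e^{S^2/2}$ with probability at least $3/4$. Fix such a $z$.

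The trajectory lies in the real set $\Omega=\{(w,\lambda):|w-z|\le e^b,\ \lambda\in[a,b]\}$. The numerator and denominator in (1) are entire. Both are bounded by $C\Gamma(z)\le C$ on the complex $1$-neighborhood of $\Omega$. On $\Omega$, Jensen's inequality bounds the denominator below by $c/\Gamma(z)\ge c$.

By Cauchy's estimate on complex lines, $D$ is holomorphic, bounded and Lipschitz on a complex neighborhood of $\Omega$ of fixed radius. None of these bounds depends on $d$. Picard iteration extends $w$ to a disc of fixed radius about each $\lambda\in[a,b]$, with $|f|\le C$ there. Cauchy's estimate gives the derivative bound, and the Hermite–Genocchi formula gives the interpolation bound. ∎

**From a Taylor coefficient to the median.** Both lower bounds use the next lemma.

**Lemma A.2.** For every $d$ there are $R,H\ge2$ with the following property. Let $K\ge H^2$. Let $F(\xi,z)$ be holomorphic with $|F|\le1$ on $\{|\xi|<K,\ \max_j|z_j|<RK\}\subset\mathbb C^{1+d}$, and real at real points. Suppose that the Taylor coefficient of some monomial $\xi^mz_j$ has modulus at least $g\in(0,1]$. Then for some $\xi\in(0,1]$,

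$$\operatorname*{median}_z|F(\xi,z)|\ge K^{-m-1}(g/2)^{\chi},\qquad\chi=\frac{\log K}{\log(K/H)}\le2,$$

whatever values $F$ takes outside this domain.

*Proof.* Choose $R$ so that $[-R,R]^d$ has Gaussian measure above $3/4$. Put $\theta=R^{-d}/4$, $H=4(d+1)6^{d+1}/\theta$, and $n=m+1+\lfloor\log(2/g)/\log(K/H)\rfloor$. Then $2(H/K)^n<g$ and $K^{-n}\ge K^{-m-1}(g/2)^\chi$.

Let $P$ be the Taylor polynomial of $F(\xi,Rx)$ of total degree $n$. On $V=[-1,1]^{d+1}$, the homogeneous part of degree $k$ has modulus at most $K^{-k}$. Hence the remainder is at most $K^{-n}$.

Let $E\subset V$ be the set where $|F(\xi,Rx)|\le K^{-n}$, and suppose $|E|\ge\theta$. Apply the Brudnyi–Ganzburg inequality, then Bernstein's inequality in each variable, then Cauchy's estimate. Every coefficient of $P$ has modulus at most $2(H/K)^n<g$, a contradiction.

So $|E|<\theta$, and some slice with $\xi\in(0,1]$ has volume below $\theta$. The corresponding set of $z$ has Gaussian measure below $R^d\theta=1/4$. Thus $|F(\xi,z)|>K^{-n}$ with probability above $1/2$. ∎

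### A.2 Proof of Lemma 3.3

Choose an integer $L$ with $2^{1-L}\le\delta/2$. Put $\alpha=\delta/(L+1)$ and $r=\lceil2/\alpha\rceil$. Define

$$\ell_0=\tfrac12,\qquad\ell_{k+1}=\varepsilon\sqrt{\ell_k},\qquad\theta_k=M^{1+(k+1)\alpha}.$$

Then $\ell_k=\varepsilon^2(2\varepsilon^2)^{-2^{-k}}$. For large $M$ it follows that

$$\varepsilon^2\le\ell_{k+1}\le\ell_k/5\quad(k<L),\qquad\theta_0\ell_0\ge M+2,\qquad\theta_L\ell_L\le M^{-\delta/2}<1.$$

Call $g\in G$ *$k$-light* if $[g-2\ell_k,g+2\ell_k]$ contains at most $\theta_k\ell_k$ points of $G$. Every point of $G$ is $0$-light, and none is $L$-light.

By downward induction we construct sets $X_k\subset[0,2\ell_k]$, with $0\in X_k$ and $|X_k|\le(r+1)^{L-k}$, that have no copy starting at a $k$-light point. We begin with $X_L=\{0\}$.

Suppose $X_{k+1}$ is given. Let $g$ be $k$-light and let $o$ be uniform on $(0,\ell_k)$. The interval

$$U(g,o)=[g+o-5\ell_{k+1},\ g+o+5\ell_{k+1}]$$

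lies in $[g-2\ell_k,g+2\ell_k]$. It contains any given point with probability at most $10\ell_{k+1}/\ell_k$, so it contains at most $10\theta_k\ell_{k+1}$ points of $G$ on average. The probability that it contains more than $\theta_{k+1}\ell_{k+1}$ points is therefore at most $10M^{-\alpha}$.

Draw $r$ offsets independently. Since $(M+2)(10M^{-\alpha})^r<1$ for large $M$, we can fix $o_1,\dots,o_r$ so that every $k$-light $g$ has an index $i$ with

$$|G\cap U(g,o_i)|\le\theta_{k+1}\ell_{k+1}.\tag{6}$$

Set $X_k=\{0\}\cup\bigcup_i(o_i+X_{k+1})$. This set has the required size and lies in $[0,2\ell_k]$.

Suppose $\pi$ is a copy of $X_k$ starting at a $k$-light point $g$, and take $i$ as in (6). By (4),

$$|\pi(o_i)-g-o_i|\le\varepsilon(2\sqrt{\ell_k}+\varepsilon)\le3\ell_{k+1}.$$

Hence $\pi(o_i)$ is $(k+1)$-light. But $x\mapsto\pi(o_i+x)$ is a copy of $X_{k+1}$ starting there, a contradiction.

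Finally, add arbitrary points of $[0,1]$ to $X_0$ until it has $m+1=(r+1)^L$ elements. A copy of the enlarged set would restrict to a copy of $X_0$. ∎

### A.3 Proof of Theorem 3.2

We may assume $\delta\le1$. Apply Lemma 3.3 with $\delta/2$, so that $\varepsilon=M^{-1/2-\delta/2}$ and $m$ is fixed. Let $\Sigma=\{0\le t_1\le\dots\le t_m\le1\}$.

**Lemma A.3.** Let $G$ be as in Lemma 3.3 and let $n\ge1$. There is a polynomial $P$ of degree at most $Cn$, whose coefficients have absolute sum at most $C^n$, such that

$$P\ge0\text{ on }\Sigma,\qquad\int_\Sigma P\ge cn^{-2m},\qquad P\le4e^{-n\varepsilon}\text{ on }\Sigma\cap G^m.$$

The constants do not depend on $G$.

*Proof.* With $T_n$ the Chebyshev polynomial, define, for $x\in[0,1]$,

$$q(v)=\frac{T_n(1+(\varepsilon^2-v^2)/2)}{T_n(1+\varepsilon^2/2)},\qquad\phi_x(y)=\frac{q(\sqrt y-\sqrt x)^2+q(\sqrt y+\sqrt x)^2}{2}.$$

The denominator of $q$ is at least $\frac12(1+\varepsilon)^n\ge\frac12e^{n\varepsilon/2}$. Thus $|q|\le q(0)=1$ on $[-2,2]$, and $|q(v)|\le2e^{-n\varepsilon/2}$ for $\varepsilon\le|v|\le2$.

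Since $q$ is even, $\phi_x$ is a polynomial in $y$ of degree at most $2n$. On $[0,1]$ we have $0\le\phi_x\le1$ and $\phi_x(x)\ge1/2$. Moreover, $\phi_x(y)\le4e^{-n\varepsilon}$ when $|\sqrt y-\sqrt x|\ge\varepsilon$.

Take the pattern $X$ of Lemma 3.3, put $t_0=0$, and set

$$P(t)=\prod_{0\le j<k\le m}\phi_{x_k-x_j}(t_k-t_j).$$

Bernstein's inequality gives the coefficient bound. All factors lie in $[0,1]$ on $\Sigma$. At each point of $\Sigma\cap G^m$, some pair violates (4), so some factor is at most $4e^{-n\varepsilon}$.

Markov's inequality gives $|\phi_x'|\le8n^2$ on $[0,1]$. With $\tau=1/(32n^2)$, every factor is therefore at least $1/4$ on $(1-\tau)(x_1,\dots,x_m)+\tau\Sigma$. This subset of $\Sigma$ has volume $\tau^m/m!$. ∎

**The data distributions.** Let $d=m+1$, with basis $e_0,\dots,e_m$. Take $R,H$ from Lemma A.2, and put $K=H^2$ and

$$n=\big\lceil(5m+2)\varepsilon^{-1}\log(\kappa M)\big\rceil,\qquad\rho=\frac{c_0}{n\kappa^2},\tag{7}$$

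where $c_0$ is a small constant. Let $j_1,\dots,j_m$ be integers between $0$ and the degree bound of Lemma A.3. Define

$$y_k=\sqrt{(j_k+1)\rho/2}\,(e_{k-1}+e_k),\qquad\mu\propto\delta_0+\frac\eta2\sum_{k=1}^m(\delta_{y_k}+\delta_{-y_k}),\qquad\eta=\frac{\xi}{4mK}.$$

With $u(\lambda)=\exp(-\rho e^{2\lambda}/2)$, formula (1) becomes

$$D(w,\lambda)=\frac{\eta\sum_ky_k\sinh(s\langle w,y_k\rangle)\,u(\lambda)^{j_k+1}}{1+\eta\sum_k\cosh(s\langle w,y_k\rangle)\,u(\lambda)^{j_k+1}}.$$

Put $B=\kappa(\sqrt dRK+e^b+1)$. Since $|y_k|^2\le Cc_0/\kappa^2$, we can fix $c_0$ so that $|y_k|\le1$ and $e^bB|y_k|\le1$. For complex $|\xi|\le K$ and $|w|\le B$, the denominator then has modulus at least $1-\frac14\cosh1>\frac12$, and $|D|\le1$.

Let $\max_j|z_j|\le RK$. By induction all states (3) stay in $|w|<B$, and the exact solution stays there too. Hence

$$F(\xi,z)=\langle v_N-w(b),e_m\rangle/(2B)$$

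is holomorphic and bounded by $1$ on the domain of Lemma A.2.

**The coefficient of $\xi^mz_0$.** At $z=0$, all states and the exact solution vanish. The Jacobian $\mathcal J(\lambda)=\nabla_wD(0,\lambda)$ is tridiagonal and $O(\eta)$, with

$$\mathcal J(\lambda)_{k,k-1}=\tfrac12\eta|y_k|^2e^\lambda u(\lambda)^{j_k+1}+O(\eta^2).$$

Differentiating (3) at $z=0$ gives

$$\nabla_zv_N=\gamma_NI+\sum_{l\ge1}\ \sum_{i_1<\dots<i_l<N}\beta_{Ni_l}\cdots\beta_{i_2i_1}\gamma_{i_1}\,\mathcal J(\zeta_{i_l})\cdots\mathcal J(\zeta_{i_1}).$$

Likewise, $\nabla_zw(b)$ is the series of time-ordered integrals of $e^\lambda\mathcal J(\lambda)$.

The $(m,0)$ entry of a product of $l$ Jacobians vanishes for $l<m$ and is $O(\eta^{m+1})$ for $l>m$. For $l=m$, only the index path $0,1,\dots,m$ contributes. So the coefficient of $\xi^mz_0$ in $F$ is

$$\frac1{2B}\prod_{k=1}^m\frac{|y_k|^2}{8mK}\cdot\Delta\Big(\prod_{k=1}^mu(\lambda_k)^{j_k+1}\Big),\tag{8}$$

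where, for a function $\Psi(\lambda_1,\dots,\lambda_m)$,

$$\begin{aligned}\Delta(\Psi)={}&\sum_{i_1<\dots<i_m<N}\beta_{Ni_m}\cdots\beta_{i_2i_1}\gamma_{i_1}\,e^{\sum_k\zeta_{i_k}}\,\Psi(\zeta_{i_1},\dots,\zeta_{i_m})\\&-\int_{a\le\lambda_1\le\dots\le\lambda_m\le b}e^{2\sum_k\lambda_k}\,\Psi\,d\lambda.\end{aligned}$$

The coefficients in the sum have absolute sum at most $C\kappa^{m+1}$, regardless of $N$. Because the sampler is one-pass, every tuple in the sum is nondecreasing.

**Choosing the exponents.** The map

$$t(\lambda)=\frac{u(a)-u(\lambda)}{u(a)-u(b)}$$

increases from $0$ to $1$. We have $t'\le C$, $c\le u\le1$, and $u(a)-u(b)\ge c\rho$. Apply Lemma A.3 to $G=\{0\}\cup\{t(\zeta_i)\}_i$, and take

$$\Psi=P\big(t(\lambda_1),\dots,t(\lambda_m)\big)\prod_ku(\lambda_k).$$

By (7), the sum in $\Delta(\Psi)$ has modulus at most $C\kappa^{m+1}e^{-n\varepsilon}\le C(\kappa M)^{-4m-1}$. The integral is at least $cn^{-2m}\ge c(\kappa M)^{-4m}$. Hence $|\Delta(\Psi)|\ge c(\kappa M)^{-4m}$ for large $M$, uniformly in $\kappa$.

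The function $\Psi$ is a linear combination of the monomials in (8), with absolute coefficient sum at most $(C/\rho)^{Cn}$. Also $|y_k|^2\ge\rho$. So for some $j_1,\dots,j_m$, the modulus of (8) is at least

$$g=\exp\big(-Cn\log(\kappa M)\big)\ge\exp\big(-C\varepsilon^{-1}\log^2(\kappa M)\big).$$

Lemma A.2 gives $\xi\in(0,1]$ for which the median error is at least $cg^2$. For this $\xi$, the measure $\mu$ is a probability distribution with $2d-1$ atoms. Since $\log(\kappa M)\le2\log\kappa\log M$, we have $cg^2\ge\exp(-M^{1/2+\delta}\log^2\kappa)$ for large $M$. ∎

### A.4 Proofs of Lemma 3.4 and Theorem 3.5

**The Lebesgue function.** Rescale the nodes to $-k^2$, $0\le k\le n$, and the step to $u\in[0,1]$. The Lagrange basis satisfies

$$\mathcal L_0(u)=\prod_{j=1}^n\Big(1+\frac u{j^2}\Big)\le\frac{\sinh\pi}\pi.$$

For $k\ge1$, the identity $\prod_{1\le j\le n,\,j\ne k}|j^2-k^2|=(n-k)!\,(n+k)!/(2k^2)$ gives

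$$|\mathcal L_k(u)|=\mathcal L_0(u)\,\frac{2u}{u+k^2}\,\frac{(n!)^2}{(n-k)!\,(n+k)!}\le\frac{\sinh\pi}\pi\cdot\frac2{1+k^2}.$$

Since $1+2\sum_{k\ge1}(1+k^2)^{-1}=\pi\coth\pi$, the total is at most $\cosh\pi$.

Adding the node $1$ multiplies $\mathcal L_k$ by $(1-u)/(1+k^2)\in[0,1]$. It also adds the basis polynomial $\prod_k(u+k^2)/(1+k^2)\in[0,1]$. This proves Lemma 3.4.

**The schedule.** The phases $l\ge1$ have at most $\sum_{l\ge1}2(2p/l)^2\le14p^2$ steps in total. For small $c_1$ this is at most $M/2$, so $h\le2(b-a)/M$. Decreasing $c_1$ if necessary, we also have $C_0p^2h\le1/2$.

The first phase has order $1$ and needs no history. Every later phase $l$ is preceded by a phase with half its step and with length $q_l^2\,2^{-l}h$. Hence all nodes (5) are grid points. By Lemma 3.4, the weight is at most $\max\{3,13e^b\}$.

**The error.** Work on the event of Lemma A.1. In phase $l$, both interpolants of the exact $f$ have error at most

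$$(C_0p^22^{-l}h)^{q_l}\le2^{-(l+1)q_l}\le2^{-p}.$$

Let $E_i$ be the largest of $|w_j-w(\lambda_j)|$ and $|w_j^c-w(\lambda_j)|$ over $j\le i$. Sum (2) over the steps, and use Lemma 3.4 and the Lipschitz bound on $D$. This gives

$$E_i\le C2^{-p}+C\sum_{k\le i}h_kE_k.$$

For large $M$, the term $k=i$ can be absorbed on the left. The discrete Gronwall inequality then gives $E_M\le C2^{-p}$. ∎

### A.5 Proof of Theorem 3.6(i)

We show that some long step must have low order, and then that its error cannot cancel.

**An inequality for arbitrary grids.** Put $W_{i,k}=\lambda_i-\lambda_{i-k}$. Let $A_{i,k}$ be the divided difference of the data $(-1)^{i-j}$ at the nodes $\lambda_j$, $i-k\le j\le i$. Then

$$A_{i,0}=1,\qquad A_{i,k}=\frac{A_{i,k-1}+A_{i-1,k-1}}{W_{i,k}}\ge\frac{2\sqrt{A_{i,k-1}A_{i-1,k-1}}}{W_{i,k}}>0.$$

Let $Z_n$ be binomial with parameters $n$ and $1/2$. Iterating the inequality gives

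$$\log A_{i,r}\ge r\log2-\sum_{k=1}^r\mathbb E\log W_{i-Z_{r-k},k}.$$

For $i\ge r$ and $i\ge r-1$ respectively, define

$$B_{i,r}=A_{i,r}\prod_{k=1}^rW_{i,k},\qquad\Phi_{i,r}=\sum_{k=1}^r\sum_{l=0}^{r-k-1}\Pr(Z_{r-k}>l)\log W_{i-l,k}.$$

Summation by parts shows that $\Phi_{i,r}-\Phi_{i-1,r}=\sum_k(\log W_{i,k}-\mathbb E\log W_{i-Z_{r-k},k})$. Therefore

$$\Phi_{i,r}-\Phi_{i-1,r}\le\log B_{i,r}-r\log2.\tag{9}$$

The coefficients in $\Phi_{i,r}$ are nonnegative and sum to $r(r-1)/4$. The bound on step ratios thus gives

$$\Phi_{i,r}=\tfrac14r(r-1)\big(\log h_i+O(r)\big).\tag{10}$$

**Some long step has low order.** Fix $\delta\in(0,1)$ and put $q=\lceil(1+4\delta)\log_2M\rceil$. Let $h_n\ge(b-a)/M$ be a largest step. Call step $i$ *long* if $h_i\ge M^{-\delta}h_n$. Suppose, for a contradiction, that every long step has $p_i\ge q$.

For a long step $i$, let $\Pi$ be the corrector interpolant of the alternating data. Newton's formula reads

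$$1-\Pi(\lambda)=\sum_{r=1}^{p_i}A_{i,r}(\lambda_i-\lambda)\prod_{k=1}^{r-1}(\lambda-\lambda_{i-k}),$$

and every term is nonnegative on the step. The coefficients of the corrector are the differences of those of $w_i^c$ and $w_{i-1}^c$, so their absolute sum is at most $2\kappa$. Hence $\int_{\lambda_{i-1}}^{\lambda_i}e^\lambda(1-\Pi)\,d\lambda\le e^b+2\kappa$.

For $2\le r\le q$ and $\lambda\in[\lambda_i-h_i/r,\lambda_i]$, the $r$-th term is at least $(\lambda_i-\lambda)B_{i,r}/(eW_{i,r})$. Integrating and using $W_{i,r}\le rh_n$, we obtain, for large $M$,

$$B_{i,r}\le C\kappa q^3h_n/h_i^2\le M^{1+3\delta}\le2^qM^{-\delta}.\tag{11}$$

Step $1$ has order $1$, so it is not long. Let $j$ be the last step before $n$ that is not long. Then $j+1\ge p_{j+1}\ge q$, so all the quantities below are defined. Summing (9) and using (10) and (11) gives

$$\log(h_n/h_i)\le Cr+C(n-i)q/r^2\qquad(j\le i\le n,\ 2\le r\le q).\tag{12}$$

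First take $i=j$ and $r=\lceil q^{0.9}\rceil$. The left side exceeds $\delta\log M\ge cq$, so $n-j\ge cq^{1.8}$.

Next take $n-q\le i\le n$ and $r=\lceil q^{2/3}\rceil$. This gives $h_i\ge h_ne^{-Cq^{2/3}}$. So every $W$ in $\Phi_{n,q}$ is at least $h_ne^{-Cq^{2/3}}$, while every $W$ in $\Phi_{j,q}$ is at most $qh_n$. Hence

$$\Phi_{n,q}-\Phi_{j,q}\ge-Cq^{8/3}.$$

However, (9) and (11) with $r=q$ give

$$\Phi_{n,q}-\Phi_{j,q}\le-(n-j)\delta\log M\le-cq^{2.8}.$$

Since $2.8>8/3$, this is a contradiction for large $M$. Some step therefore has $h_i\ge(b-a)M^{-1-\delta}$ and $p_i<q$.

**The local errors do not cancel.** Let $\Pi_i$ be the corrector interpolant of $e^\lambda$ at step $i$, and put

$$Q=\sum_i\int_{\lambda_{i-1}}^{\lambda_i}e^\lambda\big(\Pi_i(\lambda)-e^\lambda\big)\,d\lambda.$$

On step $i$, the remainder formula gives

$$\Pi_i(\lambda)-e^\lambda\ge\frac{e^a(\lambda_i-\lambda)(\lambda-\lambda_{i-1})^{p_i}}{(p_i+1)!}\ge0.$$

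Keeping only the step found above,

$$Q\ge\frac{e^{2a}h_i^{p_i+2}}{(p_i+3)!}\ge M^{-(1+\delta)(1+4\delta)(1+o(1))\log_2M}.$$

Let $\mu$ be uniform on $\{-y,y\}\subset\mathbb R$, with $y^2=\xi M^{-4}$. Then $D=y\tanh(syw)$ is even in $y$. Where $|syw|\le1$, it is holomorphic in $(\xi,w)$ and bounded by $2|y|$.

Take $K=M$ in Lemma A.2. On its domain $|y|\le M^{-3/2}$. By induction all states have modulus at most $C\kappa M$, so $|syw|\le1$ for large $M$. The same holds along the exact solution. Thus $F=w^c_M-w(b)$ is holomorphic, with $|F|\le2|y|(\kappa+e^b)\le1$.

Every state is $z+O(y^2)$, so every output at level $\lambda$ is $y^2e^\lambda z+O(y^4)$. The coefficient of $\xi z$ in $F$ is therefore $M^{-4}Q$. Lemma A.2 applies with $\chi=1+o(1)$ and gives

$$\mathrm{Err}\ge M^{-(1+\delta)(1+4\delta)(1+o(1))\log_2M}.$$

Since $\delta$ is arbitrary, the claim follows. ∎

### A.6 Proof of Theorem 3.6(ii)

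Take $h_i=h\exp(-\max\{p^5-i,0\}/p^2)$, with $h$ chosen to make the total length $b-a$. For large $M$, we have $h\le2(b-a)/M$, and the choice of $p$ gives $p^62^ph=o(1)$.

**Coefficients of one step.** On a uniform grid, the predictor's Lebesgue function is largest at the end of the step. There it equals $\sum_{k\ge1}\binom{p_i}k\le2^p-1$. The corrector adds at most $1$, as in Section A.4.

On our grid, any $p$ consecutive steps differ by a factor of at most $e^{1/p}$. Each Lagrange polynomial has at most $p$ factors, so it exceeds its uniform counterpart by a factor of at most $e$. The coefficients of each predictor or corrector step therefore have absolute sum at most $C2^ph$.

**Accumulated coefficients.** Suppose $p^5+p\le j\le i-p$. Then $f_j$ enters $w_i^c$ through steps $j,\dots,j+p$, all of which have uniform nodes. Let $\mathcal L_l$ be the Lagrange basis at the nodes $-lh$, $0\le l\le p$. The total coefficient of $f_j$ is

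$$e^{\lambda_j}\int_{-h}^0e^u\sum_{l=0}^pe^{lh}\mathcal L_l(u)\,du.$$

The sum interpolates $e^{-u}$, with error at most $e^{ph}h^{p+1}$ on $[-h,0]$. So this coefficient has modulus at most $Ch$.

There are at most $p^5+2p+1$ other coefficients, each of modulus at most $Cp2^ph$. Their absolute sum is $o(1)$. The predicted state $w_i$ differs from $w_{i-1}^c$ by one step, so the same description applies to it. In particular, the weight is bounded.

**The error.** Work on the event of Lemma A.1. The first $p$ steps have total length at most $Ce^{-p^3}$, and interpolation error at most $1$. Each later step has interpolation error at most $(C_0ph)^p$. With $E_i$ as in Section A.4, the accumulated coefficients give

$$E_i\le Ce^{-p^3}+C(C_0ph)^p+Ch\sum_{j<i}E_j+o(1)E_i.$$

We absorb the last term and apply the discrete Gronwall inequality to obtain

$$E_M\le Ce^{-p^3}+C(C_0ph)^p\le M^{-(1-o(1))\log_2M}.\qquad∎$$
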